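# Exact Step-Size Region and Channel-Uniform Convergence Rates for Distributed CoMP Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the single-layer proximal algorithm of Zhang et al. for coordinated multipoint (CoMP) power allocation. Their theorem gives a sufficient step-size condition and no convergence rate. We determine the exact condition. On any topology, with proximal weights $c_n>0$ and relaxation factors $\beta_n\in(0,1]$, the algorithm converges for all continuous concave utilities, channels and initial points if and only if the step-size of every antenna $k$ satisfies $\alpha_k\sum_n(2+\beta_n)/c_n<4$, where the sum runs over its users. We then consider the weighted sum rate on a fixed network, with gains held constant during a run. Throughout this region, the last iterate, rescaled to the power budgets, has optimality gap $O(1/t)$ with a constant independent of the channel gains. Its mean gap under Rayleigh fading is $O(1/t^2)$. Both orders are attained on a network with two antennas and two users.

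## I. Introduction

In a distributed antenna system, several antennas can serve one user through CoMP transmission. Each antenna must divide its power among its users, preferably by exchanging messages only with its neighbors. A user's rate depends on a weighted sum of powers, so it is not strictly concave, and plain dual decomposition can oscillate.

Lin and Shroff [2] removed such oscillations in multipath routing by interleaving price updates with proximal updates. Zhang, Sun, Chen, Zhou, Wang and Shroff [1] adapted this method to CoMP. Their main theorem proves convergence when

$$\alpha_k\le \frac{2\min_{n\in U(k)}c_n}{3|U(k)|},\tag{1}$$

where $U(k)$ is the set of users of antenna $k$. Since (1) contains no channel gains, they argue that the convergence speed is robust to fading. They do not bound that speed.

Later work on primal-dual splitting improves (1). Without relaxation, and after a diagonal rescaling, the algorithm is a case of the primal-dual fixed-point method of Chen, Huang and Zhang [3]. Their theorem gives the condition $\alpha_k\sum_{n\in U(k)}1/c_n<1$. For several related methods, the corresponding constant $1$ has been raised to the sharp value $4/3$ [4]–[6]. Those methods do not have the two primal proximal steps and the primal-only relaxation used here.

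General $O(1/t)$ gap bounds for such methods concern averaged iterates; see [7] for recent results. For the last iterate of a splitting method, the exponent $1/2$ can be the best possible [8]. The power allocation problem is also close to the Eisenberg–Gale program of a linear Fisher market. For that market, projected gradient converges linearly at a data-dependent rate [9], and proportional response has a data-independent $O(1/t)$ bound [10]. These results concern different algorithms.

The contributions of this paper are as follows.

1. We find the exact step-size region for every topology, allowing each user its own relaxation factor in $(0,1]$. With common parameters, the condition is $\alpha_k|U(k)|/c<4/(2+\beta)$. This threshold is two to three times that in (1), and exceeds $4/3$ whenever $\beta<1$.
2. For the weighted sum rate on a fixed network, we prove an $O(1/t)$ gap for the rescaled last iterate, uniformly over all nonnegative channel gains. This makes the robustness suggested in [1] precise.
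3. For almost every channel we obtain an additional exponential factor, with explicit dependence on the gains. Averaging over Rayleigh fading gives $O(1/t^2)$.
4. We show that neither order can be improved in general. In particular, no channel-uniform linear rate holds in general.

Our analysis starts from the weighted distance used in [1], [2] and a three-point subgradient estimate from [3]. We compare consecutive dual updates, as in [6]. Moreau-envelope potentials for primal-dual methods appear in [11], and averaging over nearly tied cycles is familiar from smoothed analysis [12]. The new ingredients are a sum-of-squares identity valid for every relaxation factor and a potential whose decrease is uniform in the channel.

We write $[x]^+=\max\{x,0\}$, applied componentwise, and use $\|\cdot\|$ for the Euclidean norm. Section II gives the model, and Section III states the algorithm and the results. Section IV proves sharpness, and Section V concludes. The remaining proofs are in the appendices.

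## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There are $K$ antennas and $N$ users. User $n$ is served by a nonempty set $R(n)$ of antennas, and antenna $k$ serves the nonempty set $U(k)=\{n:k\in R(n)\}$. The links $(k,n)$ form a bipartite graph, which we call the topology.

Link $(k,n)$ has power $p_{kn}\ge0$ and normalized gain $\gamma_{kn}\ge0$. The gains stay fixed while the algorithm runs. Antenna $k$ has budget $P_k>0$. Put

$$s_n(p)=\sum_{k\in R(n)}\gamma_{kn}p_{kn},\qquad (Ep)_k=\sum_{n\in U(k)}p_{kn}.$$

We write $p_n=(p_{kn})_{k\in R(n)}$ and $E_n^T\lambda=(\lambda_k)_{k\in R(n)}$.

### B. Problem Formulation

The problem is

$$\max_{p\in\mathcal P}\ f(p)=\sum_n f_n(s_n(p)),\qquad \mathcal P=\{p\ge0:Ep\le P\},\tag{2}$$

where each $f_n:[0,\infty)\to\mathbb R$ is continuous and concave. The weighted sum rate is the case

$$f_n(s)=w_n\ln(1+s),\qquad w_n>0,\tag{3}$$

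with the base of the logarithm absorbed into $w_n$.

Let $f^*$ be the optimal value, and let $G(p)=f^*-f(p)$ be the optimality gap. Define $F_n(p_n)=-f_n(s_n(p))$ for $p_n\ge0$ and $F_n=+\infty$ otherwise. Then $F=\sum_nF_n$ is closed and convex. Since $p=0$ satisfies the budgets strictly, problem (2) has Lagrange multipliers.

## III. Distributed Power Allocation Algorithm

### A. Single-Layer Algorithm

Fix $\alpha_k>0$, $c_n>0$ and $\beta_n\in(0,1]$. Let $A=\operatorname{diag}(\alpha_k)$, and define the proximal map

$$J_n(a)=\arg\min_x\Big\{F_n(x)+\frac{c_n}{2}\|x-a\|^2\Big\}.$$

**Algorithm A** ([1], [2]). Start from any $y(0)$ and any $\lambda(0)\ge0$, and iterate

$$
\begin{aligned}
p_n(t)&=J_n\big(y_n(t)-E_n^T\lambda(t)/c_n\big),\\
\lambda(t+1)&=[\lambda(t)+A(Ep(t)-P)]^+,\\
z_n(t)&=J_n\big(y_n(t)-E_n^T\lambda(t+1)/c_n\big),\\
y_n(t+1)&=y_n(t)+\beta_n\big(z_n(t)-y_n(t)\big).
\end{aligned}
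$$

In [1], all the $\beta_n$ are equal.

### B. Distributed Implementation

The vector $p(t)$ may violate the budgets, so we measure performance at the feasible allocation

$$\hat p_{kn}(t)=\frac{P_k\,p_{kn}(t)}{(Ep(t))_k},\tag{4}$$

with $\hat p_{kn}(t)=0$ if the denominator vanishes. Antenna $k$ already receives these powers for its price update, so (4) needs no further messages. It is not fed back into the iteration.

### C. Convergence Analysis

**Definition 1.** A pair $(\bar y,\bar\lambda)$ is *$g$-stationary* if

$$\bar y\in\mathcal P,\quad \bar\lambda\ge0,\quad \langle\bar\lambda,P-E\bar y\rangle=0,\quad g-E^T\bar\lambda\in\partial F(\bar y).$$

It is *stationary* if this holds with $g=0$.

The stationary pairs are the primal-dual optimal pairs of (2). Define

$$\theta_k=\alpha_k\sum_{n\in U(k)}\frac{2+\beta_n}{4c_n},\qquad \theta=\max_k\theta_k.\tag{5}$$

**Theorem 1 (Exact step-size region).** *Fix any topology, budgets and parameters as above.*

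*(a) If $\theta<1$, then for all continuous concave $f_n$, all $\gamma\ge0$ and every initial point, $(y(t),\lambda(t))$ converges to a stationary pair $(y^*,\lambda^*)$, and $p(t)\to y^*$.*

*(b) If $\theta_k\ge1$ for some $k$, there are linear utilities, positive gains and an initial point for which $\lambda_k(t)$ alternates between two distinct values. If $\theta_k>1$, this also occurs for (3), with any given weights and suitable nonnegative gains.*

To state the rates, suppose that all gains are positive. The *imbalance* of a simple cycle $k_1,n_1,\dots,k_m,n_m,k_{m+1}=k_1$ in the topology is

$$\Big|\ln\prod_{i=1}^m\frac{\gamma_{k_in_i}}{\gamma_{k_{i+1}n_i}}\Big|.$$

Let $\varepsilon$ be the minimum of $1$ and all these imbalances. Put $S_k=\sum_{n\in U(k)}\gamma_{kn}$ and $\pi_k=S_k/(1+\sum_jS_j)$. When $\varepsilon>0$, define

$$\Xi(\gamma)=\sum_{k:|U(k)|=1}\frac1{\pi_k}+\sum_{k:|U(k)|\ge2}\Big(\frac1{\pi_k^2}+\frac1{\varepsilon\pi_k}\Big)\ \ge 1.\tag{6}$$

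Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the topology, on $P,w,c,\beta,\alpha$, and on the initial point. **It never depends on $\gamma$ or $t$.**

**Theorem 2 (Convergence rates).** *Consider the weighted sum rate (3), with $\theta<1$ and a fixed initial point. The following statements hold for all $t\ge1$.*

*(a) For every $\gamma\ge0$,*
$$G(\hat p(t))\le C/t.$$

*(b) If all gains are positive and $\varepsilon>0$, then*
$$G(\hat p(t))\le\frac Ct\exp\Big(-\frac{t}{C\,\Xi(\gamma)}\Big).$$

*(c) Suppose that $\gamma$ has a joint density at most $a\exp(-b\sum_{k,n}\gamma_{kn})$, where $a,b>0$. Then, with $C$ also depending on $a$ and $b$,*
$$\mathbb E\,G(\hat p(t))\le C/t^2.$$
*This covers independent Rayleigh fading with arbitrary positive mean gains.*

*(d) Take two antennas that both serve two users, with $P_k=w_n=1$ and any parameters satisfying $\theta<1$. For a suitable initial point, $\sup_\gamma G(\hat p(t))\ge1/(Ct)$. For the same initial point and independent unit-mean Rayleigh fading, $\mathbb E\,G(\hat p(t))\ge1/(Ct^2)$.*

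The proofs rest on two lemmas. We omit the argument $t$ and use a prime for time $t+1$. Define

$$\delta=\lambda'-\lambda,\quad d_n=E_n^T\delta/c_n,\quad q=y-p,\quad r=y-z,$$

$$\sigma=A^{-1}\delta-(Ep-P),\qquad \mathcal R=\|\delta\|^2+\|q\|^2+\|r\|^2.$$

The price update gives $\sigma\ge0$ and $\langle\sigma,\lambda'\rangle=0$.

Let $H$ be diagonal, with entry $c_n/\beta_n$ on each link of user $n$. Write $\|y\|_H^2=y^THy$ and $\|g\|_*^2=g^TH^{-1}g$. For prices, write $\|\lambda\|_A^2=\sum_k\lambda_k^2/\alpha_k$. Given a $g$-stationary pair, put

$$
\begin{aligned}
D&=\|\lambda-\bar\lambda\|_A^2+\|y-\bar y\|_H^2,\\
V&=D+\tfrac12\|\delta\|_A^2+\sum_nc_n\beta_n\big(\tfrac14\|d_n\|^2+\langle d_n,q_n\rangle\big),\\
B(x)&=F(x)-F(\bar y)-\langle g-E^T\bar\lambda,x-\bar y\rangle\ \ge0.
\end{aligned}
$$

By complementarity, every $x\ge0$ satisfies

$$G(x)=G(\bar y)+B(x)+\langle g,x-\bar y\rangle+\langle\bar\lambda,P-Ex\rangle.\tag{7}$$

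**Lemma 1.** *Let $\theta<1$. There are $\kappa,C>0$, depending only on the topology and on $\alpha,\beta,c$, such that for every fixed $g$-stationary pair,*

$$V'-V\le-\kappa\mathcal R-2B(p)-2\langle\bar\lambda,\sigma\rangle-2\langle g,p-\bar y\rangle,\tag{8}$$

$$\tfrac1{10}D-C\|g\|^2\le V\le C(D+\|g\|^2),\qquad \|q\|^2\le C(D+\|g\|^2).\tag{9}$$

*Proof.* See Appendix A.

**Lemma 2.** *Consider (3) with positive gains and $\varepsilon>0$. If $y^*$ is optimal, then $\|x-y^*\|^2\le C\,\Xi(\gamma)\,G(x)$ for all $x\in\mathcal P$.*

*Proof.* See Appendix B.

Theorem 1(a) is proved in Appendix C, and Theorem 2(a)–(c) in Appendix D.

*Remark 1.* Like (1), the condition $\theta_k<1$ is local and needs no channel information. For common $c$ and $\beta$, the bounds on $\alpha_k|U(k)|/c$ compare as follows.

| Result | Relaxation | Bound |
|---|---|---|
| Zhang et al. [1] | $0<\beta\le1$ | $2/3$, sufficient |
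| Chen, Huang and Zhang [3] | $\beta=1$ | $1$, sufficient |
| Theorem 1 | $0<\beta\le1$ | $4/(2+\beta)$, exact |

*Remark 2.* The last-iterate bound uses the fact that each power variable belongs to only one antenna. An optimal price is therefore the largest marginal rate at that antenna, which lets us control price errors by primal quantities. The logarithm in (3) makes this control uniform in the gains.

*Remark 3.* The constants in Theorem 2 are not claimed to be uniform in the network size, or as $\theta\uparrow1$ or $\beta_n\downarrow0$.

## IV. Examples Showing Sharpness

### A. Oscillation: Proof of Theorem 1(b)

Fix the antenna $k$ and a small $\ell>0$. In both examples its variables evolve independently of the other antennas, and its price alternates between $0$ and $\ell$.

*Linear utilities.* Let $f_n(s)=s$, and let all gains equal $\ell/2$. Start with $\lambda_k(0)=0$ and $y_{kn}(0)=x$ for all $n\in U(k)$. Then $p_{kn}(0)=x+\ell/(2c_n)$. Choose $x$ so that

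$$\alpha_k\big((Ep(0))_k-P_k\big)=\ell.\tag{10}$$

Since $x=P_k/|U(k)|+O(\ell)$, all powers below are positive. We obtain

$$\lambda_k(1)=\ell,\qquad y_{kn}(1)=x-\frac{\beta_n\ell}{2c_n},\qquad p_{kn}(0)-p_{kn}(1)=\frac{(2+\beta_n)\ell}{2c_n}.$$

If $\theta_k\ge1$, then $\lambda_k(2)=[2\ell(1-\theta_k)]^+=0$, and hence $y_{kn}(2)=x$.

*Weighted sum rate.* Set the gains of the other antennas to zero. For each $n\in U(k)$, the intermediate value theorem gives $h_n\in(0,\ell/(2c_n))$ with

$$\frac{w_n}{c_nh_n}-\frac{w_n}{\ell-c_nh_n}=(2-\beta_n)h_n.$$

Clearing denominators shows that $h_n=\ell/(2c_n)+O(\ell^3)$. For an $x$ to be chosen, set

$$\frac1{\gamma_{kn}}=\frac{w_n}{\ell-c_nh_n}-x,\qquad y_{kn}(0)=x+h_n,\qquad\lambda_k(0)=0.$$

The marginal rate at power $x+u$ is

$$\varphi_n(u)=\Big(\frac1{\ell-c_nh_n}+\frac u{w_n}\Big)^{-1},$$

which does not depend on $x$. It satisfies $\varphi_n(0)=\ell-c_nh_n$ and $\varphi_n((2-\beta_n)h_n)=c_nh_n$. The price sequence $0,\ell,0$ therefore gives

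$$z_{kn}(0)=x,\quad y_{kn}(1)=x+(1-\beta_n)h_n,\quad z_{kn}(1)=x+(2-\beta_n)h_n,$$

and $y_{kn}(2)=y_{kn}(0)$.

It remains to check that the algorithm produces these prices. For $|u|\le2\ell/c_n$ we have $\varphi_n(u)=\ell/2+O(\ell^3)$. The first-order conditions thus have solutions

$$
\begin{aligned}
p_{kn}(0)-x&=h_n+\ell/(2c_n)+O(\ell^3),\\
p_{kn}(1)-x&=(1-\beta_n)h_n-\ell/(2c_n)+O(\ell^3),
\end{aligned}
$$

and these differences do not depend on $x$. Choose $x$ by (10). For small $\ell$, the powers and gains at antenna $k$ are positive. We get $\lambda_k(1)=\ell$, and $\lambda_k(2)=[2\ell(1-\theta_k)+O(\ell^3)]^+=0$ when $\theta_k>1$. ∎

### B. Slow Channels: Proof of Theorem 2(d)

Start with every $y_{kn}(0)$ and $\lambda_k(0)$ equal to $1/2$. Let $\eta\in(0,1/4]$ be a small constant, to be fixed independently of $t$. Until it is fixed, the constants do not depend on $\eta$. Consider gains such that

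$$|\ln\gamma_{kn}|\le\eta,\qquad \varepsilon=\ln\frac{\gamma_{11}\gamma_{22}}{\gamma_{12}\gamma_{21}}\in\Big[\frac{\eta^2}{2t},\frac{\eta^2}t\Big].\tag{11}$$

Let $\bar y_{21}=\bar y_{22}=\frac12$, $\bar y_{11}=\frac12+\tau$ and $\bar y_{12}=\frac12-\tau$, where

$$2\tau=\frac{1+\gamma_{22}/2}{\gamma_{12}}-\frac{1+\gamma_{21}/2}{\gamma_{11}}=O(\eta).$$

Put $\bar\lambda_k=\partial_{k1}f(\bar y)=\frac12+O(\eta)$. Then $\partial_{12}f(\bar y)=\bar\lambda_1$ and $\partial_{22}f(\bar y)=e^\varepsilon\bar\lambda_2$. Hence $(\bar y,\bar\lambda)$ is $g$-stationary with $\|g\|\le C\varepsilon$, and $D(0)\le C\eta^2$.

The iterates are bounded uniformly in $\gamma$ (Appendix D, Step 1). Thus (8) and (9) give $V(t)\le V(0)+C\varepsilon t\le C\eta^2$, and then $\|p(t)-\bar y\|\le C\eta$. Since $E\bar y=P$, we also have $\|\hat p(t)-\bar y\|\le C\eta$ for small $\eta$. By (7),

$$G(\hat p(t))\ge G(\bar y)-C\eta\varepsilon.$$

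Starting at $\bar y$, let antenna 2 move power $1/4$ from user 1 to user 2. Let antenna 1 move power $\gamma_{21}/(4\gamma_{11})$ in the opposite direction. This is feasible, leaves $s_1$ unchanged, and increases $s_2$ by $\gamma_{22}(1-e^{-\varepsilon})/4$. Hence $G(\bar y)\ge(1/8-C\eta)\varepsilon$. For small enough $\eta$,

$$G(\hat p(t))\ge\frac{\varepsilon}{10}\ge\frac{\eta^2}{20t}.$$

Under Rayleigh fading, the joint density of the log-gains is bounded below near zero. The event (11) therefore has probability at least $1/(Ct)$, which proves the bound on the mean. ∎

## V. Conclusions

For relaxation factors in $(0,1]$, the local inequalities $\alpha_k\sum_{n\in U(k)}(2+\beta_n)/c_n<4$ describe exactly when Algorithm A converges for all continuous concave utilities and all channels. For the weighted sum rate on a fixed network, the rescaled last iterate has gap $O(1/t)$ in the worst channel and $O(1/t^2)$ on average under Rayleigh fading. Both orders are attained by channels that are nearly balanced around a cycle.

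## Appendix A: Proof of Lemma 1

*Step 1: Price inequalities.* We have $A^{-1}\delta=Ep-P+\sigma$, $\langle\sigma,\lambda'\rangle=0$ and $\langle\lambda'-\bar\lambda,E\bar y-P\rangle\le0$. Therefore

$$\|\lambda'-\bar\lambda\|_A^2-\|\lambda-\bar\lambda\|_A^2\le-\|\delta\|_A^2+2\langle\lambda'-\bar\lambda,E(p-\bar y)\rangle-2\langle\bar\lambda,\sigma\rangle.\tag{A.1}$$

Complementarity at two consecutive times gives $\langle\sigma'-\sigma,\delta'\rangle\le0$. Since $p_n'-p_n=-(q_n'-q_n+\beta_nr_n)$, it follows that

$$\tfrac12\|\delta'\|_A^2-\tfrac12\|\delta\|_A^2\le-\tfrac12\|\delta'-\delta\|_A^2-\sum_nc_n\langle d_n',q_n'-q_n+\beta_nr_n\rangle.\tag{A.2}$$

By (5), every $x\in\mathbb R^K$ satisfies

$$\sum_n\frac{2+\beta_n}{4c_n}\|E_n^Tx\|^2\le\theta\|x\|_A^2.\tag{A.3}$$

*Step 2: User inequalities.* Fix a user, and drop its index from vectors and parameters. The proximal steps give

$$u=cq-E_n^T\lambda\in\partial F_n(p),\qquad v=cr-E_n^T\lambda'\in\partial F_n(z).$$

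Put $e=p-z=r-q$, so that $u-v=c(d-e)$. The subgradient inequalities at $z$ and at $p$ yield

$$\langle v,p-\bar y\rangle\ge F_n(z)-F_n(\bar y)+\langle v,e\rangle\ge F_n(p)-F_n(\bar y)-c\langle d-e,e\rangle.$$

Since $y'=y-\beta r$, we also have

$$\frac c\beta\big(\|y'-\bar y\|^2-\|y-\bar y\|^2\big)=c\beta\|r\|^2-2c\langle r,q\rangle-2\langle v+E_n^T\lambda',p-\bar y\rangle.$$

Sum over the users and add (A.1). With $T=B(p)+\langle\bar\lambda,\sigma\rangle+\langle g,p-\bar y\rangle$, the result is

$$D'-D\le-\|\delta\|_A^2+\sum_nc_n\big(\beta_n\|r_n\|^2-2\langle r_n,q_n\rangle+2\langle d_n-e_n,e_n\rangle\big)-2T.\tag{A.4}$$

Each user also satisfies

$$\langle d-e,e\rangle\ge0,\qquad \langle q',q'-r\rangle\le0.\tag{A.5}$$

The first inequality is monotonicity of $\partial F_n$ between $p$ and $z$. For the second, note that $u'-v=c(q'-r)$ and $p'-z=(1-\beta)r-q'$. Monotonicity between $p'$ and $z$ then gives $\beta\langle q',q'-r\rangle\le-(1-\beta)\|q'-r\|^2$.

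*Step 3: A sum of squares.* Add (A.2) and (A.4), apply (A.3) to $\delta$ and to $\delta'-\delta$, and use (A.5). This gives

$$
\begin{aligned}
&\big(D'+\tfrac12\|\delta'\|_A^2\big)-\big(D+\tfrac12\|\delta\|_A^2\big)\\
&\qquad\le-(1-\theta)\big(\|\delta\|_A^2+\tfrac12\|\delta'-\delta\|_A^2\big)-\sum_nc_nQ_n-2T,
\end{aligned}\tag{A.6}
$$

where, for each user,

$$
\begin{aligned}
Q={}&\tfrac{2+\beta}4\big(\|d\|^2+\tfrac12\|d'-d\|^2\big)-\beta\|r\|^2+2\langle r,q\rangle\\
&-(2+\beta)\langle d-r+q,r-q\rangle+\langle d',q'-q+\beta r\rangle+2(1-\beta)\langle q',q'-r\rangle.
\end{aligned}
$$

Let $W=\frac14\|d\|^2+\langle d,q\rangle$. Then

$$Q=\beta(W'-W)+\beta\Sigma_1+(1-\beta)\Sigma_0,\tag{A.7}$$

where

$$
\begin{aligned}
\Sigma_1&=\tfrac1{12}\|6q-4r+4d-d'\|^2+\tfrac1{24}\|4r+d'-d\|^2,\\
\Sigma_0&=\tfrac14\|2r-d\|^2+\tfrac18\|4q'+d'-2r\|^2+\tfrac18\|4q+2d-2r-d'\|^2.
\end{aligned}
$$

Indeed, both sides of (A.7) expand to

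$$
\begin{aligned}
&\tfrac{2+\beta}8\big(3\|d\|^2-2\langle d,d'\rangle+\|d'\|^2\big)+2\|r\|^2+(2+\beta)\big(\|q\|^2+\langle d,q-r\rangle\big)\\
&\quad-2(1+\beta)\langle r,q\rangle+\langle d',q'-q+\beta r\rangle+2(1-\beta)\langle q',q'-r\rangle.
\end{aligned}
$$

Substituting (A.7) into (A.6) yields

$$V'-V\le-(1-\theta)\big(\|\delta\|_A^2+\tfrac12\|\delta'-\delta\|_A^2\big)-\sum_n\frac{c_n\beta_n}{24}\|4r_n+d_n'-d_n\|^2-2T.$$

The squares on the right control $\|\delta\|^2$ and $\|r\|^2$. They also control $\|q\|^2$, since (A.5) implies $\|r_n-q_n\|\le\|d_n\|$. This proves (8).

*Step 4: Bounds on $V$.* For one user, put $Y=y_n-\bar y_n$ and $\mu=(E_n^T(\lambda-\bar\lambda)+g_n)/c_n$. Monotonicity between $p_n$ and $\bar y_n$ gives $\langle q_n-\mu,Y-q_n\rangle\ge0$. Equivalently, $\|2q_n-Y-\mu\|\le\|Y-\mu\|$. Hence

$$\|q_n\|^2\le\tfrac14\big(\|Y+\mu\|+\|Y-\mu\|\big)^2\le\|Y\|^2+\|\mu\|^2.$$

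By (A.3), $\sum_n\|E_n^Tx\|^2/c_n\le2\|x\|_A^2$. Using $\|a+b\|^2\le\frac98\|a\|^2+9\|b\|^2$, we obtain

$$\sum_nc_n\|q_n\|^2\le\tfrac94D+C\|g\|^2.\tag{A.8}$$

Applying (A.3) again and completing the square,

$$V-D\ge\sum_nc_n\Big(\frac{2+3\beta_n}8\|d_n\|^2+\beta_n\langle d_n,q_n\rangle\Big)\ge-\frac25\sum_nc_n\|q_n\|^2,$$

because $2\beta^2/(2+3\beta)\le2/5$ on $(0,1]$. Together with (A.8), this is the lower bound in (9).

Finally, $\bar\lambda=[\bar\lambda+A(E\bar y-P)]^+$, so $\|\delta\|\le C(\|\lambda-\bar\lambda\|+\|p-\bar y\|)$. Together with (A.8), this gives the upper bound. ∎

## Appendix B: Proof of Lemma 2

We first record three facts about a $g$-stationary pair for (3), valid for all $\gamma\ge0$. Its optimality conditions are

$$\rho_{kn}:=\bar\lambda_k-\partial_{kn}f(\bar y)-g_{kn}\ge0,\qquad \rho_{kn}\bar y_{kn}=0.\tag{B.1}$$

Thus $\bar\lambda_kP_k=\sum_n\bar y_{kn}(\partial_{kn}f(\bar y)+g_{kn})$. Since $\bar y_{kn}\partial_{kn}f(\bar y)\le w_n$ and $\nabla f\ge0$, we get

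$$\|\bar\lambda\|+\|\nabla f(\bar y)\|\le C(1+\|g\|).\tag{B.2}$$

For $x\ge0$, let $\chi_n=(1+s_n(x))/(1+s_n(\bar y))$, and let $\psi(\chi)=\chi-1-\ln\chi$. Direct substitution and Taylor's theorem give

$$B(x)=\sum_nw_n\psi(\chi_n)+\langle\rho,x\rangle,\qquad \psi(\chi)\ge\frac{(\chi-1)^2}{2\max\{1,\chi\}^2}.\tag{B.3}$$

Now take a stationary pair $(y^*,\lambda^*)$ as the reference. By (B.1), $\lambda_k^*\ge\pi_k/C>0$, so $Ey^*=P$. Put $h=x-y^*$ and $G=G(x)$. As $\mathcal P$ is bounded and $\Xi\ge1$, we may assume $G\le1$. By (7), (B.1) and (B.3),

$$G=\sum_nw_n\psi(\chi_n)+\sum_{k,n}\rho_{kn}|h_{kn}|+\sum_k\lambda_k^*|(Eh)_k|.\tag{B.4}$$

Regard $m_{kn}=\lambda_k^*h_{kn}$ as a signed flow from antenna $k$ to user $n$. By (B.4), the net flow at each antenna has absolute value at most $G$. The net flow at user $n$ is $w_n(\chi_n-1)+\sum_k\rho_{kn}h_{kn}$. Since $w_n(\chi_n-1)=\sum_k\partial_{kn}f(y^*)h_{kn}$, (B.2) gives $\chi_n\le C$. By (B.3) and (B.4), this net flow has absolute value at most $C\sqrt G$.

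We use the flow decomposition theorem [13, Sec. 3.5]. A flow is a sum of flows on simple paths and cycles, each agreeing in sign with it on every link used. The paths run from sources to sinks, and their total value is half the sum of the absolute net flows. Here the paths therefore carry at most $C\sqrt G$.

To bound the flow on a cycle, write

$$\gamma_{kn}=\lambda_k^*\cdot\frac{1+s_n(y^*)}{w_n}\cdot\Big(1-\frac{\rho_{kn}}{\lambda_k^*}\Big).$$

The first two factors cancel in the imbalance. Every cycle thus contains a link with $\rho_{kn}/\lambda_k^*\ge\varepsilon/C$. On that link, (B.4) gives $|m_{kn}|\le CG/\varepsilon$, which bounds the flow carried by the cycle. The number of cycles depends only on the topology. Hence every link satisfies

$$\lambda_k^*|h_{kn}|\le C\big(\sqrt G+G/\varepsilon\big).$$

Since also $|h_{kn}|\le P_k$, considering which of the two terms is larger gives

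$$h_{kn}^2\le CG\Big(\frac1{\pi_k^2}+\frac1{\varepsilon\pi_k}\Big).$$

If $|U(k)|=1$, then (B.4) directly gives $\lambda_k^*|h_{kn}|\le G$, so $h_{kn}^2\le CG/\pi_k$. Summing over the links proves the lemma. ∎

## Appendix C: Proof of Theorem 1(a)

Apply Lemma 1 to any stationary pair. Then $V$ is nonincreasing and $D/10\le V\le CD$. Hence the iterates are bounded and $\sum_t\mathcal R(t)<\infty$.

Let $(y^*,\lambda^*)$ be a cluster point. The vectors $q$ and $\delta$ are continuous functions of $(y,\lambda)$, so both vanish at this point. These two equations say that it is stationary.

Now use $(y^*,\lambda^*)$ as the reference pair. Then $V\to0$ along a subsequence, and by monotonicity along the whole sequence. Thus $D\to0$, and $p=y-q\to y^*$. ∎

## Appendix D: Proof of Theorem 2(a)–(c)

We compare each iterate with a moving $g$-stationary pair, and show that the cost of moving this pair is smaller than the decrease in Lemma 1.

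*Step 1: Uniform bounds.* By (B.2), stationary pairs are bounded uniformly in $\gamma$. Lemma 1 then bounds $y,\lambda,p,q$ and $\delta$ by $C$ at all times. The optimality condition for $p$ is

$$\partial_{kn}f(p)+c_nq_{kn}\le\lambda_k,\quad\text{with equality if }p_{kn}>0.\tag{D.1}$$

In particular, $\|\nabla f(p)\|\le C$.

Let $M\ge1$ be a constant, to be fixed in Step 4. Until then, all constants are independent of $M$. At each time define

$$\bar y=\arg\min_{x\in\mathcal P}\big\{\|y-x\|_H^2+2MG(x)\big\},\qquad g=H(y-\bar y)/M.\tag{D.2}$$

The optimality conditions of (D.2) provide $\bar\lambda$ such that $(\bar y,\bar\lambda)$ is $g$-stationary. From now on, $D$, $V$ and $B$ refer to the pair at the current time. We have $\|g\|\le C$, so (B.2) bounds $\bar\lambda$ and $\nabla f(\bar y)$ by $C$.

In the notation of (B.3), the gradient blocks satisfy $\nabla_nf(x)=\nabla_nf(\bar y)/\chi_n$. If $\|\nabla f(x)\|\le C$, they therefore differ by at most $C|\chi_n-1|/\max\{1,\chi_n\}$. By (B.3),

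$$\|\nabla f(x)-\nabla f(\bar y)\|^2\le CB(x)\qquad\text{for }x=p\text{ and }x=\bar y'.\tag{D.3}$$

Define

$$Z=\mathcal R+\|g\|^2+B(p)+\langle\bar\lambda,\sigma\rangle,\qquad \Phi=V+2MG(\bar y).$$

*Step 2: The price error.* If $\bar\lambda_k>0$, then some $\bar y_{kn}$ is positive. Hence (B.1) implies

$$\bar\lambda_k=\Big[\max_{n\in U(k)}\big(\partial_{kn}f(\bar y)+g_{kn}\big)\Big]^+.\tag{D.4}$$

By (D.1), the number $[\max_n(\partial_{kn}f(p)+c_nq_{kn})]^+$ lies in $[0,\lambda_k]$, and it equals $\lambda_k$ if $(Ep)_k>0$. If $(Ep)_k=0$, then $|\delta_k|=\min\{\lambda_k,\alpha_kP_k\}\ge\lambda_k/C$. In both cases this number is within $C|\delta_k|$ of $\lambda_k$. Comparing with (D.4) and using (D.3), we obtain

$$\|\lambda-\bar\lambda\|^2+\|\lambda'-\bar\lambda\|^2\le CZ.\tag{D.5}$$

*Step 3: Motion of the reference price.* Apply (7) at time $t$ with $x=\bar y'$, and at time $t+1$ with $x=\bar y$. Adding the two identities and dropping nonnegative terms gives

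$$B(\bar y')\le\langle g'-g,\bar y'-\bar y\rangle=\langle g'-g,y'-y\rangle-M\|g'-g\|_*^2.$$

Young's inequality yields

$$B(\bar y')+\frac M2\|g'-g\|_*^2\le\frac{\|y'-y\|_H^2}{2M}\le\frac{C\mathcal R}M.$$

By (D.3) and (D.4),

$$\|\bar\lambda'-\bar\lambda\|^2\le C\mathcal R/M.\tag{D.6}$$

*Step 4: Decrease of the potential.* The function $V$ depends on the reference pair only through $D$. By (D.2), replacing $\bar y'$ with $\bar y$ in $\Phi'$ cannot decrease its value. By (D.5) and (D.6), replacing $\bar\lambda'$ with $\bar\lambda$ changes its value by at most $CZ/\sqrt M$. After both replacements, (8) applies. Moreover,

$$-2\langle g,p-\bar y\rangle=-2M\|g\|_*^2+2\langle g,q\rangle\le-M\|g\|_*^2+\|q\|_H^2/M.$$

Consequently,

$$\Phi'-\Phi\le-\kappa\mathcal R-2B(p)-2\langle\bar\lambda,\sigma\rangle-M\|g\|_*^2+CZ/\sqrt M.$$

We can therefore fix $M$, independently of $\gamma$, so that

$$\Phi'\le\Phi-Z/C.\tag{D.7}$$

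By its definition, $V\ge-C\mathcal R$, and $\mathcal R(t)\to0$ by Appendix C. Since $\Phi\ge V$ and $\Phi$ is nonincreasing, it follows that $\Phi\ge0$. Then (D.7) gives $Z\le C\Phi$. Also $2MG(\bar y)\le\Phi+C\mathcal R$, so

$$Z+G(\bar y)\le C\Phi.\tag{D.8}$$

Conversely, (9), (D.2) and (D.5) give $V\le CZ$. Using (7) at an optimal point $y^*$ as well, we have

$$\Phi\le C\big(Z+G(\bar y)\big),\qquad G(\bar y)\le\|g\|\,\|\bar y-y^*\|.\tag{D.9}$$

The second inequality and (9) give $\Phi(0)\le C$. Thus $Z\le C$ at all times, and (D.9) gives $\Phi\le C\sqrt Z$. By (D.7), $\Phi'\le\Phi-\Phi^2/C$. While $\Phi$ remains positive, its reciprocal increases by at least $1/C$ per iteration. Hence

$$\Phi(t)\le C/(t+1).\tag{D.10}$$

*Step 5: The feasible allocation.* Let $\xi_k=\delta_k/(\alpha_kP_k)$, so that $|\xi_k|\le C$. Then

$$(Ep)_k=P_k(1+\xi_k)-\sigma_k\le P_ke^{\xi_k},$$

and hence $\hat p_{kn}\ge e^{-\xi_k}p_{kn}$. The function $f$ is nondecreasing in each power. The map $\xi\mapsto f((e^{-\xi_k}p_{kn})_{k,n})$ is convex, being a positive combination of log-sum-exp functions. Its tangent inequality at zero and (D.1) give

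$$f(\hat p)\ge f(p)-\sum_{k,n}\xi_kp_{kn}\partial_{kn}f(p)\ge f(p)-\sum_k\xi_k\lambda_k(Ep)_k-C\mathcal R.$$

Apply (7) with $x=p$, noting that $|\langle g,p-\bar y\rangle|\le CZ$. We obtain

$$G(\hat p)\le G(\bar y)+CZ+\sum_k\xi_k\big(\lambda_k(Ep)_k-\bar\lambda_kP_k\big).$$

The $k$th summand equals

$$\xi_k(\lambda_k-\bar\lambda_k)(Ep)_k+\bar\lambda_kP_k\xi_k^2-\xi_k\bar\lambda_k\sigma_k,$$

which is at most $CZ$ by (D.5). Therefore (D.8) gives

$$G(\hat p(t))\le C\Phi(t).\tag{D.11}$$

With (D.10), this proves (a).

*Step 6: The exponential factor.* Lemma 2 and (D.9) give $G(\bar y)\le C\Xi\|g\|^2$, and hence $\Phi\le C\Xi Z$. By (D.7), $\Phi'\le e^{-1/(C\Xi)}\Phi$. Apply this from time $\lfloor t/2\rfloor$ to time $t$, and use (D.10) and (D.11). This proves (b).

*Step 7: Averaging over the channel.* By the density bound, it suffices to treat independent exponential gains with a common mean. In this step, $C$ may also depend on $a$ and $b$.

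The logarithm of an exponential variable has a bounded density. A union bound over the cycles therefore gives $\Pr(\varepsilon<x)\le Cx$ for all $x>0$.

The sum $S_k$ has a gamma distribution with shape $|U(k)|$. For $x\le1/2$, the event $\pi_k<x$ implies $S_k<2x(1+\sum_{j\ne k}S_j)$. Conditioning on the other sums gives

$$\Pr(\pi_k<x)\le Cx^{|U(k)|}.$$

For $|U(k)|\ge2$, it follows that $\Pr(\pi_k^2<x)\le Cx$ and $\mathbb E[1/\pi_k]\le C$.

The imbalances depend only on the proportions $\gamma_{kn}/S_k$. For independent exponentials with a common mean, these proportions are independent of the sums $(S_j)_j$. Thus, for $|U(k)|\ge2$,

$$\Pr(\varepsilon\pi_k<x)\le Cx\,\mathbb E[1/\pi_k]\le Cx.$$

A union bound over the terms of (6) now gives $\Pr(1/\Xi<x)\le Cx$. Therefore

$$\mathbb E\,e^{-t/(C\Xi)}=\int_0^\infty\Pr\Big(\frac{t}{C\Xi}<x\Big)e^{-x}\,dx\le\frac Ct.$$

Together with (b), this proves (c). ∎
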